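# A Layered Homogeneous Algorithm for Linear Programming with a Geometric-Mean Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a randomized algorithm that finds a strictly complementary solution of the homogeneous and self-dual model of a linear program. The $m\times n$ constraint matrix is assumed integral, with a known bound $\Delta$ on its subdeterminants. The expected number of iterations is $\tilde O(\sqrt{nL_bL_c})$, where $L_b$ and $L_c$ measure the lengths of the right-hand side and of the cost vector. Thus, up to a factor $O(\log^{5/2}n)$, a geometric mean replaces the total length in the classical $O(\sqrt nL)$ bound. For arbitrary real $b$ and $c$, the expected number is $\tilde O((r\sqrt n+n)\log(n\Delta))$, where $r=\min\{m,n-m\}$. An iteration is a block-diagonal Newton step for the Lee–Sidford barrier, in exact arithmetic.

**Key words:** Linear programming, homogeneous model, interior-point algorithm, iteration complexity

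## 1 Introduction

We study the pair of linear programs

$$(LP)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (LD)\quad \max\{b^Ty: z=c-A^Ty\ge 0\}.$$

Here $A$ is an integer $m\times n$ matrix of rank $m$, with $1\le m<n$. We are given a bound $\Delta$ on the absolute values of its subdeterminants, for example Hadamard's bound. The vectors $b$ and $c$ may be real.

Following Ye, Todd and Mizuno [17], optimality and infeasibility can be treated together through the model

$$(HLF)\quad Ax=b\tau,\quad z=c\tau-A^Ty,\quad \kappa=b^Ty-c^Tx,\quad x,z,\tau,\kappa\ge0.$$

A solution is strictly complementary if $x+z>0$ and $\tau+\kappa>0$. For integer data of total length $L$, Xu and Ye [16, Theorem 5] find one in $O(\sqrt nL/(\beta(1-\beta)))$ iterations, where $\beta$ is the width of their neighborhood.

Later work improved the $O(\sqrt nL)$ bound in two ways. Lee and Sidford [7] replaced $\sqrt n$ by $\tilde O(\sqrt m)$, where $\tilde O$ hides powers of $\log n$. A second line of work, begun by Tardos [13], removes the dependence on $b$ and $c$. Put $L_A=\log(n\Delta)$. Vavasis and Ye [15] need $O(n^{3.5}L_A)$ iterations, and Dadush, Huiberts, Natura and Végh [2] need $O(n^{2.5}\log n\,L_A)$. Dadush, Natura and Végh [4] use $O(mn)$ approximate LP solves, which with [7] gives $\tilde O(m^{1.5}nL_A)$ iterations. The last three results also hold for real matrices, with a condition number in place of $\Delta$.

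Instance-dependent bounds in terms of the shape of the central path appear in [1, 3]. A recent preprint [18] announces a strongly polynomial algorithm with $O(nm^2+m^{50})$ operations. Our concern is with bounds of low degree.

Define

$$L_b=\min\{mL_A,\ L_A+\log(1+\|b\|_\infty)\},\qquad L_c=\min\{(n-m)L_A,\ L_A+\log(1+\|c\|_\infty)\}, \tag{1}$$

where the second term of a minimum is allowed only if the vector is integral. We show in Section 4 that the conclusion of [16, Theorem 5] can be reached in an expected number of iterations that is $O(\log^{5/2}n)$ times any one of

$$\sqrt{nL_bL_c},\qquad \sqrt{mL_b(L_b+L_c)}+L_c,\qquad (r\sqrt n+n)L_A, \tag{2}$$

where $r=\min\{m,n-m\}$. For integer data and Hadamard's bound, the first expression is $O(\sqrt nL)$ and the second is $O(\sqrt mL)$. Both are much smaller when $c$ is much longer than $b$, and the first also when $b$ is much longer than $c$. For $m\le n/2$ and $n\le m^2$, the third improves the bound obtained from [4, 7] by a factor of about $\sqrt{mn}$.

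The algorithm divides the variables into layers and follows a homogeneous path in all layers at once. One iteration consists of a Gaussian elimination and a Newton step for the sum of the Lee–Sidford barriers of the layers. The Newton system is block diagonal and has order $O(n)$, or $O(m)$ for the second bound in (2). We assume exact real arithmetic and exact barrier derivatives. See [5] for computing the underlying Lewis weights to high precision. Unlike the method of [16], ours is randomized, uses $\Delta$, and does not stay near a single central path.

Several ingredients are borrowed. Layering comes from [15], and proximity arguments with circuits from [13, 4]. Lemma 1 is a variant of a lemma of Goemans reported in [11]. Lemma 4 is an isolation lemma in the spirit of [8], proved by an injection as in [14]. Bounding the length of a path by the change in the barrier goes back at least to Nesterov and Nemirovski [10]. The point of this paper is to combine simultaneous progress in all layers with an amortized bound in each layer. A layer passes $H$ scales of the cost vector in $\tilde O((\sqrt{mH}+H)L_A)$ iterations, rather than $\tilde O(\sqrt m\,HL_A)$.

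## 2 A generic layered algorithm

Until Theorem 12 we assume that (LP) has an optimal solution. We seek the *optimal partition*, that is, the support of $x$ in a strictly complementary optimal pair. Such a pair exists by [6].

Write $[n]=\{1,\dots,n\}$, let $F^c=[n]\setminus F$, and let $e$ be the vector of ones. Put

$$K=\lceil10^6\rho n^2\Delta\rceil,$$

where $1\le\rho=O(\log^5n)$ is the barrier constant of Section 3. Then $\log K=O(L_A)$.

For a basis $B$, let $T=A_B^{-1}A$ be the tableau, with rows indexed by $B$. By Cramer's rule, $|T_{ij}|\le\Delta$. Let $x^B,z^B$ be the basic solutions, feasible or not. Whenever $Ax=b$ and $z=c-A^Ty$,

$$x_i^B=\sum_jT_{ij}x_j\quad(i\in B),\qquad z^B_j=z_j-\sum_{i\in B}T_{ij}z_i. \tag{3}$$

We say $B$ is *adapted* to $F$ if the columns in $B\cap F$ span those in $F$. In that case $T_{ij}=0$ for $i\notin F$ and $j\in F$, so

$$\|x^B_{F^c}\|_\infty\le n\Delta\|x_{F^c}\|_\infty,\qquad \|z^B_F\|_\infty\le n\Delta\|z_F\|_\infty. \tag{4}$$

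One Gaussian elimination gives a basis adapted to every set of a chain.

The nonzero numbers $|x_j^B|$, over all $B$ and $j$, are the *primal scales*. The nonzero numbers $|z_j^B|$ are the *dual scales*.

**Lemma 1.** *The primal scales are covered by $N_b\le6m$ intervals of the form $[t,Kt]$, and the dual scales by $N_c\le6(n-m)$ such intervals. Here $N_b,N_c$ are known positive integers with $N_b\log K=O(L_b)$ and $N_c\log K=O(L_c)$.*

*Proof.* Fix one basis. Let $f\in R^d$ be the basic part of its primal solution ($d=m$) or the nonbasic part of its dual slack ($d=n-m$). By (3), every scale has the form $|g^Tf|/|\det A_B|$, with $g$ integral and $\|g\|_\infty\le\Delta$.

Suppose that $3d$ such vectors satisfy $0<|g_{i+1}^Tf|\le|g_i^Tf|/K$. The sums $\sum\alpha_ig_i$ with integers $0\le\alpha_i\le K/2$ have distinct inner products with $f$, so they are distinct. Counting lattice points gives $(K/2)^{3d}\le(3dK\Delta+1)^d$, which is false.

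A greedy covering of the nonzero values $|g^Tf|$ therefore uses fewer than $3d$ intervals. Division by $|\det A_B|\in[1,K]$ at most doubles this number.

If $b$ is integral, the primal scales lie in $[1/\Delta,n\Delta\|b\|_\infty]$, so at most $3+\log_K(1+\|b\|_\infty)$ intervals are needed. The same holds for $c$. Q.E.D.

Let $W_b$ be the set of real numbers within distance $100$ of $\log_K\sigma$ for some primal scale $\sigma$. For $t>0$, let $\phi(t)$ be the measure of $W_b\cap(-\infty,\log_Kt]$, and put $\phi(0)=-\infty$. Define $W_c$ and $\psi$ in the same way from the dual scales. For $t>0$,

$$0\le\phi(t)\le201N_b,\qquad 0\le\psi(t)\le201N_c.$$

These functions are used only in the analysis.

For any basis $B$, put $\delta^0=1+K\|x^B\|_\infty$ and $\epsilon^0=1+K\|z^B\|_\infty$. By (3), these exceed all entries of all primal and dual basic solutions, respectively. We can therefore fix a strictly complementary optimal pair, close to a basic one, with $x^*\le\delta^0e$ and $z^*\le\epsilon^0e$.

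A *cut* is a triple $(F,\delta,\epsilon)$ with $\delta,\epsilon\ge0$ such that

$$x_j^*\le\delta\quad(j\notin F),\qquad z_j^*\le\epsilon\quad(j\in F).$$

If $(F,0,0)$ is a cut, then $F$ is the optimal partition.

Put $R=51N_b$ and $H=12+4N_c/N_b$. A *merge* takes two cuts $(F_1,\delta_1,\epsilon_1)$ and $(F_2,\delta_2,\epsilon_2)$ with $F_1\subseteq F_2$. It is *successful* if it returns a cut $(F,\delta',\epsilon')$ with $F_1\subseteq F\subseteq F_2$ and

$$\begin{aligned}\phi(\delta')&\le\max\{\phi(\delta_1)-22,\ \phi(\delta_2)+18\},\\ \psi(\epsilon')&\le\max\{\psi(\epsilon_1)+12,\ \psi(\epsilon_2)-H\}.\end{aligned} \tag{5}$$

**Generic layered algorithm**

For $t=0,1,\dots,2R-2$, perform the following round.

1. Put $C^t_0=(\emptyset,\delta^0,0)$ and $C^t_{t+1}=([n],0,\epsilon^0)$.
2. For $i=1,\dots,t+1$ simultaneously, let $C_i^{t+1}$ be the merge of $C^t_{i-1}$ and $C^t_i$.

Return the set of $C_R^{2R-1}$.

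**Lemma 2.** *If all merges are successful, the algorithm returns the optimal partition.*

*Proof.* By induction, the sets in each round form a chain. Write $C_i^t=(F,\delta,\epsilon)$ and $i'=t+1-i$. We claim that

$$\phi(\delta)\le201N_b-22i+18(t-i),\qquad \psi(\epsilon)\le201N_c-Hi'+12(t-i').$$

This holds for $i=0$ and $i=t+1$, and (5) carries it from one round to the next. At $t=2R-1$ and $i=i'=R$, the right-hand sides are at most $201N_b-4R<0$ and $201N_c-(H-12)R<0$. Hence $\delta=\epsilon=0$. Q.E.D.

The merge will use two further lemmas. They hold for any matrix of full row rank with at most $n$ columns and tableau entries bounded by $\Delta$.

**Lemma 3.** *Let $g$ lie in the kernel and $h$ in the row space, with $g_jh_j>0$. Then some index $k$ satisfies*

$$g_kh_k<0,\qquad |g_k|\ge|g_j|/(n\Delta),\qquad |h_k|\ge|h_j|/(n\Delta).$$

*Proof.* The vector $g$ is a sum of at most $n$ support-minimal kernel vectors that agree with it in sign [4, Lemma 2.1]. One of them, $g'$, has $|g'_j|\ge|g_j|/n$. Ratios of nonzero entries of $g'$ are tableau entries up to sign. Hence $|g_k|\ge|g_j|/(n\Delta)$ on the support of $g'$. Choose $h'$ in the row space in the same way. Since $g'^Th'=0$ and $g'_jh'_j>0$, some product $g_k'h_k'$ is negative. Q.E.D.

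**Lemma 4.** *Let an LP with matrix $\bar A$ and fixed cost have right-hand side $\bar A(f+\eta\xi)$, where $\eta>0$ and the entries of $\xi$ are independent and uniform on $\{1,\dots,K\}$. Suppose it is solvable for every $\xi$. With probability at least $1-n/K$, it has an optimal basis whose basic variables are all at least $\eta$.*

*Proof.* Perturb the cost by a small positive vector so that all dual basic solutions are nondegenerate and no new basis becomes dual feasible. Let there be $k$ columns.

For $\xi\in\{1,\dots,K-1\}^k$, choose an optimal basis $B$ of the perturbed problem and add $1$ to the entries of $\xi$ indexed by $B$. For the new vector, $B$ is optimal and its basic variables are at least $\eta$. By primal and dual nondegeneracy, it is the only optimal basis. The map is therefore injective, and the probability is at least $(1-1/K)^k$. Q.E.D.

## 3 A homogeneous algorithm for one layer

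We now construct the merge. Its *layer* is $J=F_2\setminus F_1$. If $J=\emptyset$ or $\delta_1=\delta_2=0$, return $(F_1,\delta_2,\epsilon_1)$. Otherwise, if $\epsilon_1=\epsilon_2=0$, return $(F_2,\delta_2,\epsilon_1)$. These merges are successful.

In the remaining case put

$$\delta=\max\{\delta_2,K^{-40}\delta_1\}>0,\qquad \bar\epsilon=\max\{\epsilon_1,\epsilon_2\}>0.$$

Take $B$ adapted to $F_1$ and $F_2$, and draw $\xi$ as in Lemma 4. The *layer problem* is the LP with data

$$\bar A=T_{B\cap J,J},\qquad \bar b=K^{-43}\bar A(x_J^B/\delta+Ke+\xi/K),\qquad \bar c=z^B_J+K\epsilon_1e. \tag{6}$$

By (3) and the two cuts, there are vectors $r_P,r_D$ such that

$$\begin{gathered}K^{43}\delta\,\bar b=\bar A(x_J^*+r_P),\qquad \bar c-(z_J^*+r_D)\in\operatorname{range}\bar A^T,\\ 0\le r_P\le2K\delta e,\qquad 0\le r_D\le\tfrac32K\epsilon_1e.\end{gathered} \tag{7}$$

In particular, the layer problem is primal and dual feasible.

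A basis $\tilde B$ of $\bar A$ extends to the basis $(B\setminus J)\cup\tilde B$ of $A$. The tableau of $\tilde B$ is a submatrix of the extended tableau, so its entries are bounded by $\Delta$. The dual basic slacks of the two bases differ on $J$ by at most $n\Delta K\epsilon_1$. This gives:

**(S)** The absolute value of any dual basic slack of the layer problem is at most $K^2\epsilon_1$ or is within a factor $2$ of a dual scale.

For the analysis of the merge, assume that the event of Lemma 4 occurs. Let $\hat B$ be the resulting basis, $(\hat x,\hat y,\hat z)$ its solutions, and $\lambda^*$ the optimal value. By Lemma 4, (3) and (4),

$$\hat x_{\hat B}\ge K^{-44}e,\qquad e^T\hat x\le1/K,\qquad \|\bar c\|_\infty\le2K\bar\epsilon,\qquad |\lambda^*|\le2\bar\epsilon. \tag{8}$$

We homogenize the dual constraints, keeping a constant residual. For $w=(y,\tau)$, put

$$s=e+\bar c\tau-\bar A^Ty,\qquad s_0=\tau,\qquad \Omega=\{w:s>0,\ \tau>0\}.$$

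The dimension of $\Omega$ is $d\le m+1$. The objective is

$$\ell_\lambda(w)=\lambda\tau-\bar b^Ty=\gamma\tau+\hat x^T(s-e),\qquad\text{where }\gamma=\lambda-\lambda^*.$$

The algorithm knows $\lambda$ but not $\gamma$. If a basis $\tilde B$ has tableau $\tilde T$ and dual basic solution $(\tilde y,\zeta)$, then (3) gives

$$s_j-1=\tau\zeta_j+\sum_{i\in\tilde B}\tilde T_{ij}(s_i-1). \tag{9}$$

Let $p=4+\lceil\log_2n\rceil$. For a spanning family $a=(a_j)$ of at most $n+1$ vectors in $R^d$, define

$$\Lambda(a)=\min_Q\Big\{-\log|\det Q|+\frac1p\sum_j\|Qa_j\|_2^p\Big\}.$$

Put $a_j(w)=\nabla s_j/s_j(w)$ for $j\in J\cup\{0\}$, and $\Phi(w)=\rho\Lambda(a(w))$. We use the following theorem of Lee and Sidford [7]:

> For a suitable $\rho=O(\log^5n)$, the function $\Phi$ is a self-concordant barrier for $\Omega$ with parameter $\nu=\rho d$.

They write $\Lambda$, up to an additive constant, as a maximum over weights. The form above is its dual; see also [12]. Their differential inequalities are pointwise, so $\Omega$ need not be bounded.

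Let $\|\cdot\|_w$ be the Hessian norm of $\Phi$ and $\|\cdot\|_w^*$ its dual. For affine $\ell$, let $D(w,\ell)=\|\nabla\ell+\nabla\Phi(w)\|_w^*$. We use the following standard facts [9, Chapter 4].

* **(B1)** If $g$ is affine and nonnegative on $\Omega$, then $\|\nabla g\|^*_w\le g(w)$. Also, $\nabla\Phi(w)^T(w'-w)\le\nu$ for $w'\in\Omega$.
* **(B2)** If $D\le1/10$, then $\ell+\Phi$ has a minimizer $w'$, and $\|\cdot\|_{w'}^*\ge\frac89\|\cdot\|^*_w$. A full Newton step from $w$ makes $D\le1/20$.
* **(B3)** If $D\le1/5$, then $\ell(w)-\inf_\Omega\ell\le2\nu$.
* **(B4)** Let $f=\ell+\Phi$ and $\omega(t)=t-\log(1+t)$. Then $f(w+v)\ge f(w)-D\|v\|_w+\omega(\|v\|_w)$ and $f(w)-\inf f\ge\omega(D)$. If $D<1$, then also $f(w)-\inf f\le\omega(-D)$.

For a dual basic solution $(\tilde y,\zeta)$ and $\theta\ge1$, the *jump* by $\theta$ replaces $(w,\lambda)$ by

$$\Gamma w=w+(\theta-1)\tau(\tilde y,1),\qquad \lambda'=\bar b^T\tilde y+(\lambda-\bar b^T\tilde y)/\theta.$$

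It multiplies $\tau$ by $\theta$ and adds $(\theta-1)\tau\zeta$ to $s$. Moreover, $\det\Gamma=\theta$ and $\ell_{\lambda'}\circ\Gamma=\ell_\lambda$.

**Layer algorithm**

Put $\tau_{\max}=K^{28}/\epsilon_1$, which may be infinite, and $\lambda=K^2\bar\epsilon$. Find $w$ with $D(w,\ell_\lambda)\le1/20$ by Lemma 9 below. Let $C$ be a sufficiently large absolute constant.

While $\tau<\tau_{\max}/4$ and fewer than $C\sqrt\rho(\sqrt{mH}+H)\log K$ passes have been made, do:

1. Choose a basis $\tilde B$ greedily in order of increasing $s_j$, and compute $(\tilde y,\zeta)$. Call $j$ *far* if $\tau\zeta_j\ge K^{50}$, and *near* otherwise. Let $\sigma$ be the largest $|\zeta_j|$ over near indices, or $0$ if there are none.
2. If $\tau\sigma>K^{-6}$, take an *ordinary step*: decrease $\lambda$ by $1/(20\|\nabla\tau\|_w^*)$.
3. Otherwise, jump by $\theta=\min\{K^{-3}/\sigma,\tau_{\max}/2\}/\tau$. If $\theta=\infty$, instead keep $s$, set $\tau=\infty$, and leave the loop.
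4. Take a full Newton step for $\ell_\lambda+\Phi$.

Finally put

$$G=F_1\cup\{j\in J:s_j<K^{30}\},\qquad F=F_1\cup\{j\in J:s_j<K^{35}\}.$$

Take a basis $B'$ of $A$ adapted to $G$, and return $(F,\delta',\epsilon')$ with

$$\delta'=K\max\{\delta_2,\|x^{B'}_{G^c}\|_\infty\},\qquad \epsilon'=K^{39}/\tau.$$

The analysis starts with three properties of $\Lambda$.

**Lemma 5.**

*(a) For nonsingular $M$, $\Lambda(Ma)=\Lambda(a)+\log|\det M|$. Also, $\Lambda(a)$ is at least the logarithm of the absolute determinant of any $d$ members of $a$, and at most $d\log(2\max_j\|a_j\|_2)+1$.*

*(b) If each $a_j'$ lies on the segment from $a_j$ to $a_0$, then $\Lambda(a')\le\Lambda(a)+1$.*

*(c) If $a'_j=a_j+\sum_iE_{ji}a_i$ and $\sum_{i,j}|E_{ji}|\le\eta\le1/2$, then $|\Lambda(a')-\Lambda(a)|\le2d\eta$.*

*Proof.* The identity in (a) is a change of variable. The lower bound follows from Hadamard's inequality and $t^p/p\ge\log t$. For the upper bound, take $Q=I/(2\max_j\|a_j\|_2)$.

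For (b), take $Q$ optimal for $a$. Compose it with the map that halves the direction $Qa_0$ and fixes its orthogonal complement, and call the result $Q'$. By convexity,

$$\|Q'a'_j\|_2^p\le\|Qa_j\|_2^p+2^{-p}\|Qa_0\|_2^p\quad(j\ne0).$$

Also $\|Q'a_0'\|_2^p=2^{-p}\|Qa_0\|_2^p$. Since $(n+1)2^{-p}\le1$, the sum does not increase. The determinant term increases by $\log2$.

For (c), Minkowski's inequality shows that the $p$-norm of $(\|Qa_j'\|_2)_j$ is at most $1+\eta$ times that of $(\|Qa_j\|_2)_j$. Using $Q/(1+\eta)$ gives $\Lambda(a')\le\Lambda(a)+d\eta$. The entries of $(I+E)^{-1}-I$ have absolute sum at most $2\eta$, which gives the reverse inequality. Q.E.D.

By part (a) and the chain rule, whenever $w$ and $\Gamma w$ lie in $\Omega$,

$$\Phi(\Gamma w)=\rho\Lambda(a')-\rho\log\theta, \tag{10}$$

where $a_0'=a_0$ and

$$a'_j=a_j+\alpha_j(a_0-a_j),\qquad \alpha_j=\frac{(\theta-1)\tau\zeta_j}{s_j+(\theta-1)\tau\zeta_j}.$$

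**Lemma 6.** *If $D(w,\ell_\lambda)\le1/10$, then there is $u>0$ with $\bar Au=\bar b$ and*

$$K^{-1}\le u_js_j\le K,\qquad K^{-1}\le\gamma\tau\le K,\qquad s\ge K^{-1}e,\qquad s_{\hat B}\le K^{45}e. \tag{11}$$

*Proof.* Subtract $\sum_{j\in J\cup\{0\}}a_j(w)/(10(n+1))$ from the gradient of $\ell_\lambda$. By (B1), the new objective has $D\le1/5$. Apply (B3) and LP duality to it, and add the subtracted vector back. This gives $\nabla\ell_\lambda=\sum_{j\in J\cup\{0\}}u_j\nabla s_j$ with

$$u_js_j\ge\frac1{10(n+1)},\qquad \sum_{j\in J\cup\{0\}}u_js_j\le3\nu.$$

Write $u=(u_j)_{j\in J}$. Comparing coefficients gives $\bar Au=\bar b$ and $\lambda=\bar c^Tu+u_0$. Hence $\gamma\ge u_0$. Equating the two expressions for $\ell_\lambda(w)$ gives

$$\gamma\tau+\hat x^Ts+e^Tu=u_0\tau+u^Ts+e^T\hat x\le4\nu.$$

Together with (8) and $K\ge40(n+1)\nu$, these inequalities imply (11). Q.E.D.

**Lemma 7.** *Suppose $D(w,\ell_\lambda)\le1/20$, and let $\zeta,\sigma$ be as in Step 1. Every finite jump with $\theta\tau\sigma\le K^{-3}$ gives $D(\Gamma w,\ell_{\lambda'})\le1/10$.*

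*Proof.* Work in the ball of radius $1/2$ about $w$ in the norm $\|\cdot\|_w$. In this ball, $\tau$ and every $s_j$ lie between $1/2$ and $3/2$ times their values at the center.

For near $j$, (11) shows that $s_j+(\theta-1)\tau\zeta_j>0$ and $|\alpha_j|\le4K^{-2}$.

For far $j$ we have $0\le\alpha_j\le1$. Differentiating (9) gives

$$a_j-a_0=\frac{(\tau\zeta_j-s_j)a_0+\sum_{i\in\tilde B}\tilde T_{ij}s_ia_i}{s_j}.$$

The greedy basis minimizes the largest $s_i$ over all bases, so $s_{\tilde B}\le K^{45}e$ at the center. By (9), both $|\tau\zeta_j-s_j|$ and $\sum_i|\tilde T_{ij}|s_i$ are at most $K^{46}$ throughout the ball, while $s_j\ge K^{50}/3$.

Thus $\Gamma$ maps the ball into $\Omega$, and Lemma 5(c) applies with $\eta=8nK^{-2}$. By (10), the functions

$$f=\ell_\lambda+\Phi,\qquad f'=(\ell_{\lambda'}+\Phi)\circ\Gamma+\rho\log\theta$$

differ by at most $16\nu nK^{-2}\le0.001$ on the ball.

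By (B4), $f\ge f(w)+0.06$ on the boundary of the ball. The convex function $f'$ therefore attains its minimum inside, and

$$f'(w)-\min f'\le\omega(-1/20)+0.002<\omega(1/10).$$

The claim follows from (B4) and affine invariance. Q.E.D.

An ordinary step increases $D$ by at most $1/20$. By Lemma 7 and (B2), $D\le1/20$ at the start of every pass.

A jump limited by $\tau_{\max}$ ends the loop, since a Newton step changes $\tau$ by at most one tenth. Every other finite jump has $\theta\ge K^3$, so by (11) it divides $\gamma$ by at least $K$. Thus $\gamma$ decreases, except possibly in a last jump limited by $\tau_{\max}$.

The next lemma is the amortized bound.

**Lemma 8.** *Let $\mathcal I$ be any finite set of integers. The number of ordinary steps that start with $\gamma\in(2^{-l-1},2^{-l}]$ for some $l\in\mathcal I$ is*

$$O\big(\sqrt{|\mathcal I|\,\nu\log K}+\sqrt\rho\,|\mathcal I|\big).$$

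*Proof.* First consider a general family $\ell+tg+\Phi$ with minimizers $w(t)$, where $g$ is affine and nonnegative on $\Omega$. We have

$$\frac{d}{dt}g(w(t))=-(\|\nabla g\|^*_{w(t)})^2.$$

Suppose that, at a point $w$ with $D\le1/20$, we decrease $t$ by $v=1/(20\|\nabla g\|_w^*)$. By (B2), $g(w(t))$ increases by at least $1/(600v)$. If $N$ such steps occupy nonoverlapping parts of $[t/2,t]$, the Cauchy–Schwarz inequality gives

$$N^2\le300\,t\,g(w(t/2)). \tag{12}$$

Now put $\Theta(\gamma)=\min(\ell_{\lambda^*+\gamma}+\Phi)$ for $\gamma>0$. The minimum exists because the linear part has bounded level sets in $\Omega$, by (8). The function $\Theta$ is concave, and its derivative is the value of $\tau$ at the minimizer. Taking $g=\tau$ in (12), at most $1+\sqrt{1200E_l}$ ordinary steps start in the $l$th interval, where

$$E_l=\Theta(2^{-l-1})-\Theta(2^{-l-2}).$$

We bound $\sum_{l\in\mathcal I}E_l$ using two properties of $\Xi(\gamma)=\Theta(\gamma)-\rho\log\gamma$.

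First, apply a jump with $(\tilde y,\zeta)=(\hat y,\hat z)$ to the minimizer for $\gamma$. It replaces $\gamma$ by $\gamma/\theta$. Since $\hat z\ge0$, all $\alpha_j$ lie in $[0,1]$. Lemma 5(b) and (10) give

$$\Xi(\gamma/\theta)\le\Xi(\gamma)+\rho\qquad(\theta\ge1). \tag{13}$$

Second, for every $\gamma>0$,

$$\Xi(\gamma)=\rho\log|\det\bar A_{\hat B}|+O(\nu\log K). \tag{14}$$

For the lower bound, note that $\ell_\lambda\ge-1$ on $\Omega$. By (11), at the minimizer the vectors $a_0$ and $a_i$, $i\in\hat B$, have absolute determinant at least $\gamma K^{-45d}|\det\bar A_{\hat B}|$. For the upper bound, use the point $(\hat y,1)/\gamma$, where $\ell_\lambda=1$. There the same vectors have absolute determinant $\gamma|\det\bar A_{\hat B}|$. By (9), every $a_j$ is a combination of them with coefficient norm at most $K$. Lemma 5(a) gives both bounds.

Telescope $\Xi$ over the smallest range of indices containing $\mathcal I$. By (14), its total decrease is $O(\nu\log K)$. By (13), it increases by at most $\rho$ across each gap of $\mathcal I$. Therefore

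$$\sum_{l\in\mathcal I}E_l=O(\nu\log K+\rho|\mathcal I|).$$

The Cauchy–Schwarz inequality completes the proof. Q.E.D.

**Lemma 9.** *The initial point of the layer algorithm can be found in $O(\sqrt\nu\log K)$ Newton steps.*

*Proof.* By (8), the initial $\gamma$ lies in $[K^2\bar\epsilon/2,2K^2\bar\epsilon]$. Put $w^0=(0,1/(K^3\bar\epsilon))$, where $e/2\le s\le3e/2$. Define

$$g(w)=\nu-\nabla\Phi(w^0)^T(w-w^0),$$

which is nonnegative on $\Omega$. By (B1) and (8), $D(w^0,\ell_\lambda+g)\le4/K$.

Follow $\ell_\lambda+tg+\Phi$ from $t=1$ to $t=0$. Use the steps described before (12), truncated at $0$, each followed by a Newton step. By (B3) and comparison with $w^0$, all iterates and minimizers satisfy

$$\gamma\tau+\hat x^Ts+tg\le4\nu.$$

By (12), each halving of $t$ takes $O(\sqrt\nu)$ steps.

The same inequality, with (8) and (9), gives $\tau\le K^2\tau^0$ and $s\le K^{47}e$. Hence $w^0-K^{-48}(w-w^0)\in\Omega$. Nonnegativity of $g$ at that point gives $g(w)\le K^{49}$. By (B1), once $t\le K^{-50}$ the next step reaches $t=0$. Q.E.D.

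## 4 An $\tilde O(\sqrt{nL_bL_c})$-iteration algorithm

**Theorem 10.** *If the event of Lemma 4 occurs, the layer algorithm performs a successful merge in $O(\sqrt\rho(\sqrt{mH}+H)\log K)$ iterations.*

*Proof.* The iteration count follows from Lemma 9 and the limit on the loop. We show that the output is a cut and then verify (5).

*The output is a cut.* Suppose first that the final $\tau$ is finite, and put $\epsilon=K^{28}/\tau$. By (11), $\tau\le\tau_{\max}$ initially, and the loop preserves this inequality. Thus $\epsilon\ge\epsilon_1$. With $u$ from Lemma 6, define

$$U=K^{43}u,\qquad V=K^{-28}s,\qquad X=x^*/\delta,\qquad Z=z^*/\epsilon.$$

Then $K^{14}\le U_jV_j\le K^{16}$. By (7), there are vectors $q,q'$ with entries in $[0,2K]$ such that

$$g=X_J+q-U\in\ker\bar A,\qquad h=V-Z_J-q'\in\operatorname{range}\bar A^T.$$

We claim that for $K^2\le t\le K^{16}$ and $j\in J$,

$$V_j\ge t\ \Rightarrow\ X_j\le K^{18}/t,\qquad U_j\ge t\ \Rightarrow\ Z_j\le K^{18}/t. \tag{15}$$

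Suppose the first implication fails. Then $Z_j=0$, $g_j\ge X_j/2$ and $h_j\ge t/2$. Lemma 3 gives $k$ with $g_kh_k<-K^{16}$ and $|g_k|,|h_k|>2K$. If $g_k>0>h_k$, then $X_k$ and $Z_k$ are both positive. If $g_k<0<h_k$, then $U_kV_k>K^{16}$. Both are impossible. The second implication is symmetric.

For $j\in F\cap J$ we have $U_j>K^7$, so $z_j^*\le K^{11}\epsilon=\epsilon'$. On $F_1$ we already have $z_j^*\le\epsilon_1\le\epsilon'$. This proves the dual half of the cut. In the same way, (15) gives

$$Z_j\le K^6\quad(j\in G\cap J),\qquad X_j\le K^{16}\quad(j\in J\setminus G). \tag{16}$$

For the primal half, put $Y=\delta'/K$. Outside $F_2$ we have $x_j^*\le\delta_2\le Y$. Suppose that $x_j^*>KY$ for some $j\in J\setminus F$.

Extend $h$ to a combination of the rows of $T$ indexed by $B\cap J$. The extension vanishes on $F_1$. Let $g'=x^*-x^{B'}$, which lies in $\ker A$. Then $g_j'\ge x_j^*/2$ and $h_j\ge K^7/2$. Lemma 3 gives $k\notin F_1$ with

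$$g'_kh_k<0,\qquad |g'_k|>2Y,\qquad |h_k|>2K^6.$$

On $G\cap J$ we have $|h_k|\le K^6+2K$ by (16), so $k\notin G$. Hence $|x_k^{B'}|\le Y$, which forces $g_k'>0$ and $x_k^*>Y\ge\delta_2$. It follows that $k\in J$ and $Z_k=0$, so $h_k\ge-2K$. This contradicts $h_k<-2K^6$. The output is therefore a cut.

If the loop ended with $\theta=\infty$, then $\sigma=\epsilon_1=0$. By Lemma 7, the argument above applies after a jump by any finite $\theta$. Such a jump leaves the near slacks unchanged and keeps the far slacks above $K^{49}$. It therefore leaves $F$, $G$ and $\delta'$ unchanged. Letting $\theta\to\infty$ shows that $(F,\delta',0)$ is a cut, and the bound on $X$ in (16) still holds.

*Primal progress.* By (4) and (16), the number $\pi=\|x^{B'}_{G^c}\|_\infty$ is at most $K^{17}\delta$. If $\delta=\delta_2$ or $\pi\le\delta_2$, then $\delta'\le K^{18}\delta_2$, and so $\phi(\delta')\le\phi(\delta_2)+18$.

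Otherwise $\pi$ is a primal scale, $\delta'=K\pi$, and $\delta_1\ge K^{23}\pi$. The interval $[\log_K\pi+1,\log_K\pi+23]$ lies in $W_b$, so $\phi(\delta')\le\phi(\delta_1)-22$.

*Dual progress.* If the loop ended with $\tau\ge\tau_{\max}/4$, including the infinite case, then $\epsilon'\le K^{12}\epsilon_1$ and (5) holds.

Otherwise all permitted passes were used, and it suffices to prove $\psi(\epsilon')\le\psi(\bar\epsilon)-H$. Suppose this fails. By (11) and the monotonicity of $\gamma$, all values of $\log_K\gamma$ in the run lie in

$$[\log_K\epsilon'-40,\ \log_K\bar\epsilon+3].$$

This interval meets $W_c$ in measure at most $H+43$.

At the start of an ordinary step, (9) and the definition of near indices give $K^{-6}<\tau\sigma\le K^{50}$. Immediately after a jump, $\tau\sigma=K^{-3}$. In both cases (11) gives $|\log_K\gamma-\log_K\sigma|\le51$.

By (S), each such $\log_K\gamma$ is within distance $52$ of the logarithm of a dual scale, unless $\sigma\le K^2\epsilon_1$. In that exceptional case $K^{-8}\le\tau\epsilon_1\le K^{28}$, which confines $\log_K\gamma$ to one further interval of bounded length. All these values of $\gamma$ therefore lie in $O(H\log K)$ dyadic intervals.

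Different jumps land in different dyadic intervals, so there are $O(H\log K)$ jumps. By Lemma 8 and $\nu\le\rho(m+1)$, there are $O(\sqrt\rho(\sqrt{mH}+H)\log K)$ ordinary steps. The implied constants do not depend on $C$. For $C$ large enough, this contradicts the use of all permitted passes. Q.E.D.

**Theorem 11.** *If (LP) is solvable, the layered algorithm finds its optimal partition with probability at least $0.999$ in*

$$O\Big(\sqrt\rho\,\big(\sqrt{mL_b(L_b+L_c)}+L_c\big)\Big)$$

*iterations. After exchanging primal and dual, the same holds with $(m,L_b,L_c)$ replaced by $(n-m,L_c,L_b)$.*

*Proof.* The layers of a round are disjoint, and their matrices have $m$ rows in total. Their Newton steps together form one block-diagonal step, of order $O(m)$.

There are fewer than $102N_b\le612m$ rounds. By the proof of Lemma 4, a layer $J$ fails with probability at most $|J|/K$, given that all earlier rounds succeeded. The total failure probability is at most $612mn/K<0.001$. Now apply Lemmas 1 and 2 and Theorem 10, with $H=12+4N_c/N_b$.

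For the exchange, take a matrix $A'$ of full row rank whose kernel is the row space of $A$. Use right-hand side $A'c$ and cost $x^B$, for any basis $B$. The primal and dual basic solutions change places, and the nonbasic parts of the tableaux are transposed and negated. After Lemma 1 we used only the bound on tableau entries and the coverings of the scales, so the proof applies to this problem. Q.E.D.

The better of these two bounds is at most $O(\sqrt\rho)$ times each expression in (2). For the first expression, suppose by symmetry that $L_b\le L_c$. Then $L_c\le nL_b$ gives $L_c\le\sqrt{nL_bL_c}$. For the third, use $L_b\le mL_A$ and $L_c\le(n-m)L_A$.

It remains to pass from the partition to a solution. We now drop the assumption that (LP) is solvable.

**Theorem 12.** *Let $A$ be an integer $m\times n$ matrix of rank $m$, with $1\le m<n$ and a known bound $\Delta$ on its subdeterminants. Let $b,c$ be real, and define $L_b,L_c$ by (1). In the exact-arithmetic model of Section 1, a randomized algorithm returns a strictly complementary solution of (HLF). Its output is always correct, and its expected number of iterations is*

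$$O\Big(\log^{5/2}n\cdot\min\Big\{\sqrt{nL_bL_c},\ \ \sqrt{mL_b(L_b+L_c)}+L_c,\ \ (r\sqrt n+n)L_A\Big\}\Big).$$

*Proof.* Call a vector *short* if it is integral with entries bounded by $K^{O(1)}$.

First suppose that (LP) is solvable, and compute its optimal partition $P$. Four more partition computations give a strictly complementary pair. Dependent rows are removed where necessary, and a system with zero or full column rank is solved directly.

1. Minimize a random cost $\xi$ over $\{x_P\ge0:A_Px_P=b\}$. By Lemma 4, applied after exchanging primal and dual, there is with high probability a dual nondegenerate optimal basis. The optimum is then unique and its support has independent columns. The partition therefore determines an optimal solution $\bar x$ of (LP).

2. Use the matrix $[A,-A_P]$, the cost $(c,-c_P)$, and the random right-hand side $[A,-A_P]\xi$. The dual feasible set is the optimal face of (LD). By Lemma 4, with high probability the partition contains a basis. It then determines an optimal solution $(\bar y,\bar z)$ of (LD).

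3. Find $g\in\ker A$ with $g_{P^c}=0$, $g\ge-Ke$, and $g_j\ge1$ whenever $j\in P$ and $\bar x_j=0$. Such a vector exists. For each of these $j$, take a support-minimal kernel vector that agrees in sign with $x^*-\bar x$ and has $j$th entry $1$, and add these vectors. After a shift by the lower bounds, finding $g$ is problem 1 with a short right-hand side.

4. In the same way, find $h$ in the row space with $h_P=0$, $h\ge-Ke$, and $h_j\ge1$ whenever $j\notin P$ and $\bar z_j=0$. This is problem 2 with a short cost.

For small $t>0$, found by a ratio test, $(\bar x+tg,\bar z+th)$ is a strictly complementary optimal pair.

For a general input, first apply this procedure to the two solvable programs

$$\min\{e^Tv:A(x-v)=b,\ x,v\ge0\},$$

$$\min\{c^Tx:Ax=0,\ e^Tx+x_0=1,\ x,x_0\ge0\}.$$

If both values are zero, (LP) and (LD) are feasible. We solve them as above and take $\tau=1$, $\kappa=0$.

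Otherwise, the dual solution $y$ of the first program and the primal solution $x$ of the second satisfy

$$A^Ty\le0,\qquad Ax=0,\qquad x\ge0,\qquad b^Ty-c^Tx>0.$$

Add a small positive multiple of a strictly complementary pair for the data $(A,0,0)$. This gives a solution of (HLF) with $\tau=0$, $\kappa>0$ and $x+z>0$.

At most $15$ partitions are computed, each with the value of $K$ for its own problem. Every auxiliary matrix has $O(n)$ columns, at most $m+1$ rows, and subdeterminants at most $(n+1)\Delta$. Appending negated columns with negated costs does not change the scales. By Lemma 1, each problem therefore has $N_b\log K=O(L_b)$ and $N_c\log K=O(L_c)$. Theorem 11 gives the first two bounds.

Every auxiliary problem has a short right-hand side or a short cost. Its first bound is thus $O(\sqrt\rho\,nL_A)$, which proves the third bound.

All random events hold together with probability greater than $1/2$. We check the output against (HLF) and strict complementarity. We restart if the check fails, if an operation is undefined, or if the iteration bound is exceeded. The expected number of attempts is less than two. Q.E.D.

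**Corollary 13.** *Under the assumptions and within the expected bound of Theorem 12, the algorithm produces either a strictly complementary optimal pair for (LP) and (LD), or a certificate that one of them is infeasible.*

## 5 Two special cases

Suppose first that one of $b,c$ is short and the other is an arbitrary real vector. Theorem 12 then gives $\tilde O(nL_A)$ expected iterations. In particular, the feasibility problem $Ax=b$, $x\ge0$ takes $\tilde O(\sqrt{mn}\,L_A)$ expected iterations. The $O(m)$ approximate solves used for feasibility in [4], combined with [7], give $\tilde O(m^{1.5}L_A)$. When $m$ is proportional to $n$, we save a factor of about $\sqrt n$.

Suppose next that $A$ is totally unimodular, so that $\Delta=1$. For arbitrary real $b$ and $c$, the expected number of iterations is

$$O\big((r\sqrt n+n)\log^{7/2}n\big).$$

This is nearly linear in $n$ whenever $r\le\sqrt n$.

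Integrality of $A$ enters essentially through Lemma 1, which controls the scales of all basic solutions at once. We do not know whether the bounds of Theorem 12 hold for real matrices with a condition number in place of $\Delta$.
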